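# The Optimal Key Size for Zero-Error Feasible Set Privacy in the Star Setup

Claude

*Autonomous unpublished manuscript*

## Abstract

In distributed optimization with feasible set privacy (DOFSP), $N\ge 3$ agents look for the best points common to their private feasible sets. In the star setup, a leader queries replicated databases of the other agents, which never talk to each other. These agents must therefore share a secret key in advance. The existing scheme uses on the order of $N\log N$ key bits for each of the $P_1$ elements in the leader's set. We ask how many are needed.

We assume honest but curious parties that do not collude, at least two databases per non-leader, and zero error. The non-leader sets are arbitrary and may have an empty intersection. For every objective function, we show that the minimum key size at nominal leakage is exactly $P_1\log(N-1)$ bits. More generally, key size and excess leakage always add up to at least this amount. The optimal scheme takes $N-1$ rounds, and interaction is essential. If each agent is queried in one prescribed round out of $r$, with $2\le r\le N-1$, the optimal key size at nominal leakage is $\Theta(P_1N\log r/r)$. Without that restriction, $r$ rounds still require at least $\log(2^{(N-1)/r}-1)$ key bits.

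## 1 Introduction

Meel and Ulukus [1], [2] formulated DOFSP as follows. Agents $E_1,\ldots,E_N$ hold private subsets of a finite alphabet and know a common objective function. The leader $E_1$ must find the optimal points of the intersection. Its information leakage should be *nominal*, that is, no larger than what the solution itself reveals. The non-leaders store their sets on replicated, non-colluding databases, so that the leader can query them by symmetric private information retrieval (SPIR) [4], [5].

The two networks considered in [1] differ in one assumption. In the ring, randomness is shared only among the databases of a single agent. In the star, databases of *different* agents must also hold correlated randomness that the leader does not know. We call this randomness the *key*. Since the star has no links between non-leaders, the key has to be delivered from outside the network.

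The star scheme of [1] is built on the multi-party private set intersection (PSI) scheme of Wang, Banawan and Ulukus [3]. For each element of the leader's set, it uses $N-1$ field symbols with a prescribed sum. It also uses a common nonzero multiplier, in the manner of Feige, Kilian and Naor [6]. The key therefore has

$$(N-2)P_1\log q+\log(q-1)\ \text{ bits},\qquad q\ge N \text{ prime}. \tag{1}$$

Neither [1] nor [3] gives a lower bound on the key. Unlike [3], the model of [1] lets the leader interact over many rounds. We ask how small the key can then be.

The closest results concern sums and public conversations. For one-round secure summation, Zhao and Sun [7] show that the total key must grow linearly with the number of users. Chou, Kliewer and Yener [8] trade randomness against leakage for the same task. Orlitsky and El Gamal [9] minimize the number of encrypted bits in a two-party conversation. Braverman and Oshman [10] show that computing the AND of $m$ bits on a public blackboard reveals $\Omega(\log m)$ bits, and that disjointness of $m$ subsets of an $n$-element set costs $\Theta(n\log m+m)$ bits of communication. Their explanation, that the conversation must name an agent lacking each element, is also the source of our logarithm. However, encrypting such a conversation bit by bit spends at least one key bit on every agent that speaks.

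Our scheme avoids this expense. For each element, the key marks one of $N-1$ tokens. The leader visits the agents in turn and discards one token at each visit. The first agent that lacks the element makes the leader discard the marked token. The leader sees only a uniformly random ordering of the tokens, while the position of the mark in that ordering records the whole conversation.

Our contributions, all for zero error and the model of Section 2, are the following:

- We determine the minimum key size at nominal leakage. It is $\log(N-1)$ bits per element, for every objective function and any number of databases $N_i\ge2$. A constant objective gives the same result for multi-party PSI.
- We show that a key shorter by $b$ bits forces $b$ bits of excess leakage. This is attained whenever $b$ is a multiple of $\log(N-1)$.
- For schemes with nominal leakage that query each agent in one prescribed round, we determine the trade-off between rounds and key size up to a constant factor.
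- For all schemes with nominal leakage, we prove a lower bound in terms of the number of rounds. For a single element, it matches our schemes up to a factor $O(\log r)$.

Section 2 gives the model and Section 3 the results. Section 4 treats an unrestricted number of rounds, Sections 5 and 6 treat $r$ rounds, and Section 7 concludes.

**Notations:** We write $[n]=\{1,\ldots,n\}$ and $[a:b]=\{a,\ldots,b\}$. Logarithms are to base 2. Throughout, $m=N-1\ge2$ is the number of non-leaders.

## 2 Problem Formulation

### 2.1 General Problem Setting

Agent $E_i$ holds a set $\mathcal P_i\subseteq\mathcal P_{alph}$ with incidence vector $X_i$, where $|\mathcal P_{alph}|=K$. The objective $f$ is fixed and public. The solution $\mathcal P^*$ is the set of minimizers of $f$ on $\bigcap_i\mathcal P_i$, and it is empty if the intersection is empty. The size $P_1=|\mathcal P_1|\ge1$ is public. The other sets are arbitrary. Remark 1 covers the slightly different conventions of [1].

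Each non-leader stores its incidence vector on $N_i\ge2$ databases. All parties follow the protocol, and no two databases collude with each other or with the leader. There are three kinds of randomness:

1. The leader has private randomness $S_1$.
2. The databases of $E_i$, $i\ge2$, share local randomness $S_i$.
3. All non-leader databases share a key $W$, unknown to the leader.

These variables take finitely many values and are independent of each other and of the sets. The *key size* is $H(W)$. Local randomness is not charged.

### 2.2 Star Setup

The leader's initial view is $V^0=(\mathcal P_1,S_1)$. In round $t\in[r]$, it sends queries that are functions of $V^{t-1}$. Each database of $E_i$ answers with a function of $X_i$, $S_i$, $W$ and the queries it has received so far. Let $A_i^t$ collect the answers of $E_i$ in round $t$. Put $A^t=(A_2^t,\ldots,A_N^t)$, $V^t=(V^{t-1},A^t)$ and $V=V^r$.

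Let $\mathcal M_{i,j}$ denote all messages seen by database $j$ of $E_i$. For every distribution of the sets, a scheme must satisfy

$$[\text{reliability}]\qquad H(\mathcal P^*\mid V)=0, \tag{2}$$

$$[\text{privacy against each database}]\qquad I(\mathcal M_{i,j};\mathcal P_{[N]\setminus i}\mid \mathcal P_i,S_i,W)=0. \tag{3}$$

**Definition 1 (Excess leakage).** The excess leakage of a scheme is

$$\Lambda=\max I(\mathcal P_{2:N};V\mid\mathcal P^*),$$

where the maximum is over all fixed $\mathcal P_1$ and all distributions of $\mathcal P_{2:N}$. The leakage is *nominal* if $\Lambda=0$. Equivalently, for each $\mathcal P_1$, the law of $V$ depends on $\mathcal P_{2:N}$ only through $\mathcal P^*$.

**Definition 2 (Single-visit scheme).** A scheme is *single-visit* if each non-leader communicates in only one round, fixed in advance.

Our converses do not use (3). They therefore also cover schemes in which $E_i$ holds only one part $Z_i$ of some correlated randomness, as in [1], [3]. For such schemes, take $W=(Z_2,\ldots,Z_N)$.

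## 3 Main Results

All statements refer to the model of Section 2 and hold for every $f$.

**Theorem 1.** *Every scheme, with any number of rounds, satisfies*

$$H(W)+\Lambda\ \ge\ P_1\log m. \tag{4}$$

*For each $j\in[0:P_1]$, there is a single-visit scheme with $m$ rounds, $H(W)=j\log m$ and $\Lambda=(P_1-j)\log m$. In particular, the minimum key size at nominal leakage is $P_1\log(N-1)$.*

**Theorem 2.** *Let $\kappa_r$ be the infimum of the key size over single-visit schemes with $r$ rounds and nominal leakage. Then $\kappa_1\ge(m-1)P_1$. For $2\le r\le m$ and every $\theta\in(0,1)$,*

$$(m-1)P_1\,\frac{1-\theta}{r}\log\Big(1+\frac{\theta r}{1-\theta}\Big)\ \le\ \kappa_r\ \le\ P_1\Big\lceil\frac{m-1}{r-1}\Big\rceil\log r. \tag{5}$$

With $\theta=1/2$, the two sides of (5) are within a factor of 8. With $\theta=1/\log r$, they give

$$\kappa_r=(1+o(1))\,P_1m\,\frac{\log r}{r}\qquad\text{as } r\to\infty \text{ and } m/r\to\infty .$$

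Every one-round scheme is single-visit. Hence linear growth in $N$ is unavoidable in the one-round model of [3].

**Theorem 3.** *Every $r$-round scheme with nominal leakage, single-visit or not, satisfies*

$$H(W)\ \ge\ \log\big(2^{m/r}-1\big).$$

Thus, for fixed $P_1$, a key of $O(\log N)$ bits requires $\Omega(N/\log N)$ rounds.

We prove Theorems 1, 2 and 3 in Sections 4, 5 and 6, respectively.

**Remark 1.** In [1], the intersection is promised to be nonempty and all sizes $P_i=|\mathcal P_i|$ are public. Our schemes remain valid there. Suppose that $P_1\ge2$ and $P_1\le P_i\le K-P_1$ for $i\ge2$. Then all our converses also hold there, with $P_1-1$ in place of $P_1$.

To see this, put a worst element $u^\circ$ of $\mathcal P_1$ into every set, and pad the non-leader sets to their sizes with elements outside $\mathcal P_1$. The solution is $\{u^\circ\}$ exactly when no other element is common to all sets. The proofs then apply to $\mathcal P_1\setminus\{u^\circ\}$, with $\{u^\circ\}$ in the role of the empty solution.

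If $f$ is also injective, the leader can omit $u^\circ$ from the scheme and output it when nothing else is found. The optimum under these conventions is then exactly $(P_1-1)\log(N-1)$.

## 4 The Case of Unrestricted Rounds

We begin with an example.

**Example 1.** Let $N=4$ and $\mathcal P_1=\{u\}$. The key $W$ is uniform on three tokens. The leader discards one token with the help of $E_2$, and another with the help of $E_3$. Subject to the following table, the choices are uniform.

| Case | First discarded | Second discarded | Survivor |
|---|---|---|---|
| $u\notin\mathcal P_2$ | $W$ | other | other |
| $u\in\mathcal P_2\setminus\mathcal P_3$ | other | $W$ | other |
| $u\in\mathcal P_2\cap\mathcal P_3$ | other | other | $W$ |

In each row, the leader sees each of the six orderings with probability $1/6$. It then learns one bit from $E_4$, which says whether both $u\in\mathcal P_4$ and the survivor is $W$. This bit indicates whether $u$ is feasible, and the key has $\log3$ bits.

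The databases know $W$, so they must not see which tokens have been discarded. This is where replication is used.

### 4.1 Scheme Preliminaries

We use the standard two-database SPIR primitive [4], [5], which we call LinEval. Two databases of one agent hold $Y\in\mathbb Z_s^n$, and the leader holds $a\in\mathbb Z_s^n$. The leader draws a fresh uniform vector $h$ and sends $h$ to one database and $h+a$ to the other. With a fresh uniform symbol $\sigma$ from their local randomness, they return

$$h^TY+\sigma\qquad\text{and}\qquad(h+a)^TY+\sigma .$$

Each query by itself is uniform, whatever $a$ is. The vector $h$ and the first answer are jointly uniform and independent of $(a,Y)$. The difference of the answers is $a^TY$. Hence the leader learns $a^TY$ and nothing more. LinEval uploads $2n$ symbols and downloads two.

### 4.2 Proposed Scheme

Write $\mathcal P_1=\{u_1,\ldots,u_{P_1}\}$. The key is $W=(W_1,\ldots,W_{P_1})$, with independent entries uniform on $[m]$. For each position $k$, the leader keeps a set $R_k$ of remaining tokens, initially $[m]$. All positions are processed in parallel.

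**Discarding tokens.** For $i=2,\ldots,N-1$, the leader visits $E_i$ in round $i-1$. At that time $|R_k|=s:=N+1-i\ge2$. The leader numbers the remaining tokens by the increasing bijection $\nu:R_k\to\{0,\ldots,s-1\}=\mathbb Z_s$.

For each $k$, the databases of $E_i$ use fresh local symbols $\beta$, uniform on $\mathbb Z_s\setminus\{0\}$, and $\beta'$, uniform on $\mathbb Z_s$. The leader retrieves

$$B_{i,k}=\begin{cases}\nu(W_k)+\beta X_i(u_k),&W_k\in R_k,\\ \beta',&W_k\notin R_k,\end{cases} \tag{6}$$

and discards the token numbered $B_{i,k}$.

One call to LinEval over $\mathbb Z_s$ suffices for (6), since

$$B_{i,k}=\sum_{w\in R_k}\nu(w)\,\mathbf 1_{\{W_k=w\}}+\sum_{w\in R_k}\beta\,\mathbf 1_{\{W_k=w\}}X_i(u_k)+\sum_{w\notin R_k}\beta'\,\mathbf 1_{\{W_k=w\}} .$$

This is a linear combination, with coefficients known to the leader, of the $m(K+2)$ values

$$\mathbf 1_{\{W_k=w\}},\qquad \beta\,\mathbf 1_{\{W_k=w\}}X_i(u),\qquad \beta'\,\mathbf 1_{\{W_k=w\}}\qquad(w\in[m],\ u\in\mathcal P_{alph}).$$

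The databases know all of these values. After round $m-1$, one token $c_k$ remains in $R_k$.

**Retrieving the solution.** Define

$$y_k=\mathbf 1_{\{W_k=c_k\}}X_N(u_k).$$

In round $m$, the databases of $E_N$ use local independent uniform bits $L_{kl}$ for $k\ne l$, and set $L_{kk}=1$. For each $k$, the leader retrieves

$$z_k=y_k+\sum_{l:\,f(u_l)<f(u_k)}L_{kl}\,y_l\pmod 2. \tag{7}$$

Again one call to LinEval suffices, now on the vector with entries $L_{kl}\mathbf 1_{\{W_l=w\}}X_N(u)$ indexed by $(l,w,u)$. Triangular masks of this kind are familiar from randomizing polynomials [11].

The leader outputs the minimizers of $f$ on $\{u_k:z_k=1\}$.

### 4.3 Proof of Reliability and Privacy

**Lemma 1.** *Fix all feasible sets. The symbols $B_{i,k}$ are independent and uniform on their alphabets. Moreover, $c_k=W_k$ if and only if $u_k\in\mathcal P_2\cap\cdots\cap\mathcal P_{N-1}$.*

*Proof.* Different positions use independent randomness, so fix $k$. We show by induction that one of the following holds before each visit:

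- (a) All non-leaders visited so far contain $u_k$. Given the earlier symbols, $W_k$ is uniform on $R_k$.
- (b) Some visited non-leader lacks $u_k$, and $W_k\notin R_k$.

The sets alone determine which case applies. Initially, (a) holds. Condition on the earlier symbols and consider the visit to $E_i$.

Suppose that (a) holds and $X_i(u_k)=1$. Then $(\nu(W_k),B_{i,k})$ is uniform on the ordered pairs of distinct elements of $\mathbb Z_s$. Hence $B_{i,k}$ is uniform, and given $B_{i,k}$, the token $W_k$ is uniform on the tokens that remain. So (a) persists.

Suppose that (a) holds and $X_i(u_k)=0$. Then $B_{i,k}=\nu(W_k)$ is uniform and $W_k$ is discarded. So (b) holds next.

Suppose that (b) holds. Then $B_{i,k}=\beta'$ is uniform and (b) persists.

In every case, the new symbol is uniform given the earlier ones. The second claim is the dichotomy (a)/(b) after the last visit. ∎

By Lemma 1, $y_k=1$ exactly when $u_k$ belongs to every set. In particular, $y$ is determined by the sets.

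If $\mathcal P^*=\emptyset$, then $y=z=0$. Otherwise, let $f^*$ be the optimal value and pick $u_{l^*}\in\mathcal P^*$.

- If $f(u_k)\le f^*$, the sum in (7) vanishes, so $z_k=\mathbf 1_{\{u_k\in\mathcal P^*\}}$.
- If $f(u_k)>f^*$, the sum contains $L_{kl^*}$, which occurs in no other equation. These $z_k$ are therefore independent uniform bits.

This proves (2), and it shows that the law of $z$ depends only on $\mathcal P_1$ and $\mathcal P^*$.

The symbols $B_{i,k}$ are independent of $L$, and hence of $z$. Their law does not depend on the sets. The rest of $V$ is generated from these values and the independent uniform masks of LinEval. Thus $\Lambda=0$.

Finally, each database receives fresh uniform vectors, whose lengths and timing are public. These vectors are independent of the sets, of $W$ and of the local randomness. This proves (3).

### 4.4 Key and Communication Costs

The key size is $P_1\log m$, which is the case $j=P_1$ of Theorem 1.

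For $j<P_1$, let the leader itself draw $W_{j+1},\ldots,W_{P_1}$ and send them along with its queries. The secret key then has $j\log m$ bits, and (2) and (3) still hold. The new view is the old view $V$ together with these entries, and

$$I(\mathcal P_{2:N};V,W_{j+1:P_1}\mid\mathcal P^*)\le I(\mathcal P_{2:N};V\mid\mathcal P^*)+H(W_{j+1:P_1})=(P_1-j)\log m .$$

Equality in the bound on $\Lambda$ follows from (4).

For $j=P_1$, count a symbol of $\mathbb Z_s$ as $\log s$ bits. The download and upload costs are then

$$D=2P_1(\log m!+1),\qquad U=2P_1m(K+2)\log m!+2P_1^2mK .$$

### 4.5 Converse

In all converses, we fix $\mathcal P_1$ and give each non-leader a subset $x_i$ of $\mathcal P_1$. We write $x=(x_2,\ldots,x_N)$. The next lemma is the usual rectangle property of protocols; see, for example, [12].

**Lemma 2.** *For every $t$, there are nonnegative functions $\pi$ and $\varphi_i$ such that*

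$$\Pr(V^t=v\mid x,W=w)=\pi(v)\prod_{i=2}^N\varphi_i(v,w,x_i). \tag{8}$$

*Consequently, given $W$ and $V^{t-1}$, the answers $A_2^t,\ldots,A_N^t$ are independent. The conditional law of $A_i^t$ depends on $x$ only through $x_i$.*

*Proof.* Let $\pi(v)$ be the probability of the value of $S_1$ recorded in $v$. Let $\varphi_i(v,w,x_i)$ be the probability, over $S_i$, that $E_i$ gives the answers recorded in $v$ to the queries determined by $v$. The event $V^t=v$ is the intersection of these $N$ independent events, which gives (8). Dividing (8) by the same identity for $t-1$ gives the second claim. ∎

Let $J=(J_u)_{u\in\mathcal P_1}$ have independent entries uniform on $[2:N]$. Set

$$x_i=\{u\in\mathcal P_1:J_u\ne i\}.$$

Each element is missing from exactly one non-leader set. Hence $\mathcal P^*=\emptyset$ always, and $I(J;V)\le\Lambda$.

We claim that $(V,W)$ determines $J$. Suppose that $(v,w)$ is possible under both $J$ and $J'$, with $J_u\ne J'_u$ for some $u$. Give agent $E_{J_u}$ its set under $J'$, and give every other agent its set under $J$. All factors in (8) stay positive, so $v$ is still possible. But now every set contains $u$, whereas the leader outputs $\emptyset$ on $v$. This contradicts (2).

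Therefore

$$P_1\log m=I(J;V,W)\le I(J;V)+H(W)\le\Lambda+H(W).$$

This completes the proof of Theorem 1. ∎

### 4.6 Comparison with the Existing Scheme

Compared with (1), the key per element falls from at least $(N-2)\log N$ bits to $\log(N-1)$ bits. For the star example of [1], with $N=4$, $P_1=5$ and $q=5$, the total falls from about $25.2$ bits to about $7.9$ bits.

With two databases per agent, the download of [1] can reach $2mP_1\log q$ bits. Ours never exceeds this, since $2\,m!\le(m+1)^m$. On the other hand, our upload is larger by a factor polynomial in $N$ and $P_1$, and our scheme does not stop early when the optimum is found.

## 5 The Case of $r$ Rounds: Single-Visit Schemes

### 5.1 Proposed Scheme

Split $E_2,\ldots,E_{N-1}$ into $g=\lceil(m-1)/(r-1)\rceil$ chains of at most $r-1$ agents. For each position $k$, a chain with $n$ agents gets its own key symbol, uniform on $n+1$ tokens. Run the discarding step along all chains in parallel, querying the $t$th agent of each chain in round $t$.

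Let $W_k$ now be the tuple of the $g$ key symbols, and $c_k$ the tuple of surviving tokens. Lemma 1 applies to each chain, and the chains use independent randomness. So the retrieved symbols are independent and uniform, and $c_k=W_k$ exactly when $u_k\in\mathcal P_2\cap\cdots\cap\mathcal P_{N-1}$.

In round $r$, retrieve (7) from $E_N$, with $w$ ranging over tuples. The proof in Section 4.3 is unchanged. The key has at most $P_1g\log r$ bits, which is the upper bound in (5). The upload of the last round is exponential in $g$.

### 5.2 Converse

The idea is that agents queried in the same round cannot tell whether they lack the same elements. Privacy then forces each of them to spend key separately, even when their sets are identical.

Consider a single-visit scheme with nominal leakage. Choose an agent $E_*$ that is queried in the last nonempty round, and give it the empty set. Then $\mathcal P^*=\emptyset$, so *the law of $V$ does not depend on the other non-leader sets*. Let $G_t$ be the set of agents other than $E_*$ queried in round $t$. Put $g_t=|G_t|$, so that $\sum_tg_t=m-1$.

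**Lemma 3.** *Fix the sets of the agents queried before round $t$, and let $\mathcal U$ be their intersection with $\mathcal P_1$. For $i\in G_t$, the triple $(W,V^{t-1},A_i^t)$ determines $x_i\cap\mathcal U$.*

*Proof.* Suppose that some triple is possible under both $x_i$ and $x_i'$, and that $u\in(x_i\setminus x_i')\cap\mathcal U$. Give the set $\{u\}$ to every other agent queried in round $t$ or later, including $E_*$. This does not affect the law of the triple.

Extend the triple to a complete view that is possible under $x_i$. Agent $E_i$ is never queried again, so by (8) this view is also possible under $x_i'$. The solutions in the two cases are $\{u\}$ and $\emptyset$, which contradicts (2). ∎

Let $(\tau_u)_{u\in\mathcal P_1}$ be independent, with

$$\Pr(\tau_u=\infty)=\theta,\qquad\Pr(\tau_u=t)=p:=\frac{1-\theta}{r}\quad(t\in[r]).$$

Put $C_t=\{u:\tau_u=t\}$ and $C=(C_1,\ldots,C_r)$. Give every agent in $G_t$ the *same* set $\mathcal P_1\setminus C_t$.

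**Lemma 4.** $\displaystyle H(W)\ge\sum_{t=1}^r g_t\,H(C_t\mid C_{<t})$.

*Proof.* By the chain rule,

$$H(W)\ge I(W;V\mid C)=\sum_{t=1}^r I(W;A^t\mid V^{t-1},C). \tag{9}$$

Fix $t$ and a value $C_{<t}=c$. The law of $(W,V^{t-1})$ is now fixed, because the remaining agents have not been queried yet.

For an arbitrary tuple $\xi=(x_i)_{i\in G_t}$ of sets, let $F(\xi)$ be the value of $I(W;A^t\mid V^{t-1})$ when the agents in $G_t$ hold these sets. By Lemma 2,

$$F(\xi)=H(A^t\mid V^{t-1})-\sum_{i=2}^N H(A_i^t\mid W,V^{t-1}).$$

The first term does not depend on $\xi$, because the law of $V$ does not. The $i$th term of the sum depends on $\xi$ only through $x_i$, and it is constant if $i\notin G_t$. Therefore, for a random tuple $\Xi$, the mean $\mathbb E F(\Xi)$ depends only on the marginal laws of its entries.

Given $C_{<t}=c$, the $t$th term of (9) is $\mathbb E F(\Xi)$ with all entries equal to $\mathcal P_1\setminus C_t$. We may thus replace these entries by $g_t$ *independent* copies, each with the law of $\mathcal P_1\setminus C_t$ given $C_{<t}=c$. For this $\Xi$, drawn independently of $(W,V^{t-1})$,

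$$\begin{aligned}\mathbb E F(\Xi)&=I(W;A^t\mid V^{t-1},\Xi)\\&=I(W,\Xi;A^t\mid V^{t-1})\\&\ge I(\Xi;A^t\mid W,V^{t-1})\\&=H(\Xi)=g_t\,H(C_t\mid C_{<t}=c).\end{aligned}$$

The second line holds because $I(\Xi;A^t\mid V^{t-1})=0$. The last line follows from Lemma 3: every possible value of $C_t$ is disjoint from $C_1,\ldots,C_{t-1}$, and so lies in $\mathcal U$. Averaging over $c$ and summing over $t$ proves the lemma. ∎

Let $h_2$ be the binary entropy function, and put $s_t=\Pr(\tau_u\ge t)\ge p+\theta$. The elements are independent, so

$$H(C_t\mid C_{<t})=P_1s_t\,h_2(p/s_t)\ \ge\ P_1\,p\log\frac{s_t}{p}\ \ge\ P_1\,p\log\Big(1+\frac\theta p\Big).$$

Lemma 4 and $\sum_tg_t=m-1$ give the lower bound in (5). For $r=1$ and $\theta=1/2$, we have $H(C_1)=P_1$, and so $\kappa_1\ge(m-1)P_1$. This completes the proof of Theorem 2. ∎

## 6 The Case of $r$ Rounds: General Schemes

If agents can be revisited, an answer need not reveal the agent's set even to someone who knows the key. Lemma 3 then fails. We instead bound the maximal leakage [13] of the conversation for each fixed key value.

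Fix $u\in\mathcal P_1$. Give each non-leader either $\{u\}$ or $\emptyset$, and write $x_i=1$ or $x_i=0$ accordingly. Fix a key value $w$ of positive probability, and define

$$\Gamma_t=\sum_v\max_{x\in\{0,1\}^m}\Pr(V^t=v\mid x,W=w).$$

### 6.1 Upper Bound from Privacy

All inputs $x\ne\mathbf 1$ have the empty solution, so they give $V^t$ the same law $Q_t$. For each such $x$,

$$\Pr(W=w)\Pr(V^t=v\mid x,W=w)\le Q_t(v).$$

The remaining input $x=\mathbf 1$ contributes at most 1 to $\Gamma_t$. Therefore

$$\Gamma_t\le1+\frac1{\Pr(W=w)}\qquad\text{for every }t. \tag{10}$$

### 6.2 Lower Bound from Reliability

Let $\mathbb E$ denote expectation under $x=\mathbf 1$ and $W=w$. With $\varphi_i$ as in Lemma 2, define the likelihood ratios

$$\rho_i^t=\frac{\varphi_i(V^t,w,0)}{\varphi_i(V^t,w,1)} .$$

Initially $\rho_i^0=1$. At the end, $\rho_i^r=0$ almost surely. Otherwise the final view would also be possible when only $E_i$ lacks $u$, contrary to (2).

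Fix a value of $V^{t-1}$ that is possible under $x=\mathbf 1$ and $W=w$. The factor $\varphi_i(V^t,w,x_i)$ depends only on this value and on the new answer $\alpha$ of $E_i$. Write it as $\varphi_i(\alpha,x_i)$, and set

$$a_i(\alpha)=\frac{\varphi_i(\alpha,1)}{\varphi_i(V^{t-1},w,1)},\qquad b_i(\alpha)=\frac{\varphi_i(\alpha,0)}{\varphi_i(V^{t-1},w,1)} .$$

Then $a_i$ is the conditional law of $A_i^t$, and $b_i$ has total mass $\rho_i^{t-1}$. Define

$$\delta_i^t=\min\{1,\rho_i^{t-1}\}-\sum_\alpha\min\{a_i(\alpha),b_i(\alpha)\}\ \in[0,1].$$

The sum in this definition equals $\mathbb E[\min\{1,\rho_i^t\}\mid V^{t-1}]$. The expectations of the $\delta_i^t$ therefore telescope:

$$\sum_{t=1}^r\mathbb E\,\delta_i^t=\mathbb E\min\{1,\rho_i^0\}-\mathbb E\min\{1,\rho_i^r\}=1 .$$

Summing over the $m$ non-leaders, we find a round $t$ with $\sum_i\mathbb E\,\delta_i^t\ge m/r$.

Next, since $\max\{a,b\}+\min\{a,b\}=a+b$,

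$$\sum_\alpha\max\{a_i(\alpha),b_i(\alpha)\}=\max\{1,\rho_i^{t-1}\}+\delta_i^t\ \ge\ 1+\delta_i^t\ \ge\ 2^{\delta_i^t}.$$

By (8), the maximum over $x$ in $\Gamma_t$ can be taken separately for each agent. Keep only the views whose first $t-1$ rounds are possible under $x=\mathbf 1$. Jensen's inequality then gives

$$\Gamma_t\ \ge\ \mathbb E\prod_{i=2}^N\sum_\alpha\max\{a_i(\alpha),b_i(\alpha)\}\ \ge\ \mathbb E\,2^{\sum_i\delta_i^t}\ \ge\ 2^{m/r}. \tag{11}$$

By (10) and (11), every key value has probability at most $1/(2^{m/r}-1)$. Hence $H(W)\ge\log(2^{m/r}-1)$, which proves Theorem 3. ∎

**Remark 2.** For $P_1=1$ and $2\le r\le m$, Theorems 1–3 place the optimal key size of general $r$-round schemes with nominal leakage between $\Omega(m/r+\log m)$ and $O((m/r)\log r)$. For comparison, the round–communication trade-off of Braverman and Oshman [14] for bounded-error set disjointness depends on $m$ through $m^{1/r}$. Our proof of a bound linear in $m/r$ relies on exact privacy, through (10).

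## 7 Conclusion

We determined how much secret randomness the non-leaders must share in the star setup of DOFSP. With zero error, honest but curious non-colluding parties, and arbitrary non-leader sets, nominal leakage takes exactly $\log(N-1)$ key bits per element of the leader's set. This is also the smallest excess leakage per element that is possible with no key at all. The saving over the linear growth of earlier schemes comes from interaction. For single-visit schemes, we found the dependence on the number of rounds up to a constant factor.

The trade-off for schemes that revisit agents is not fully settled. Theorem 3 does not grow with $P_1$, and even for one element it leaves a gap of order $\log r$. We have also not treated decoding errors, or a leader that colludes with a database and thereby learns the key.
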